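# Sharp convergence rates for balanced truncation of 3D linear magneto-quasistatic problems with polyhedral conductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a reduced-order model of a 3D linear magneto-quasistatic system with $m$ terminals must have. The geometry is polyhedral, the reluctivity is constant outside the conductor, and the equations are discretized by edge elements on quasi-uniform meshes of sufficiently small size $h$. First, we prove that passivity-preserving balanced truncation to order $\ell$ has $\mathcal H_\infty$-error at most $C\sqrt\ell\,e^{-\pi\sqrt{3\ell/m}}$, with $C$ independent of $h$. Suppose in addition that the reluctivity is constant in the conductor and that every nonzero combination of winding currents induces a current on its surface. Then we determine the least order that achieves an error $\varepsilon$, uniformly in $h$ and up to $O(\log\varepsilon^{-1}\log\log\varepsilon^{-1})$. The answer is the same for balanced truncation and for the best stable model, and its leading term does not depend on the geometry or the material constants.

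## 1 Introduction

Circuit simulators represent coils, transformers and other low-frequency devices by small passive models. These are often extracted from finite element (FEM) discretizations of the magneto-quasistatic (MQS) equations. It is therefore useful to know in advance how the size of such a model depends on the tolerance and on the mesh.

Kerler-Back and Stykel [12] regularized the singular 3D FEM model and developed a balanced truncation method for it that preserves stability and passivity; see [11] for the quasilinear case. If $H_h$ is the transfer function of the FEM model and $\lambda_1\ge\lambda_2\ge\dots$ are its Hankel singular values, their reduced model of order $\ell$ satisfies
$$\|H_h-\tilde H_{h,\ell}\|_{\mathcal H_\infty}\le 2\sum_{j>\ell}\lambda_j. \tag{1}$$
For symmetric systems, this bound is attained if $m=1$ [13], and in general it is attained up to a factor $m$ [16]. What it leaves open is the size of the right-hand side.

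Two kinds of a priori estimates are available. Those based on the spectral interval [18, 2] show that about $2m\pi^{-2}\log h^{-1}\log\varepsilon^{-1}$ Hankel singular values at most exceed $\varepsilon$. This number grows without bound under mesh refinement. Those based on analytic semigroups [7, 15] give decay of the form $e^{-c\sqrt\ell}$. Both are upper bounds for classes of operators, and neither determines the rate for a given device.

In this paper, we determine that rate. We consider polyhedral geometries, quasi-uniform meshes, one reluctivity inside the conductor and one outside, and windings that all couple to the conductor. Under these assumptions, stated as (A1)–(A3) below, the least order giving an error $\varepsilon$ is
$$\frac{m}{3\pi^2}\Bigl(\log^2\frac1\varepsilon-\log_+^2\frac{h^3}{\varepsilon}\Bigr)+O\Bigl(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\Bigr) \tag{2}$$
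uniformly in $h$, where $\log_+=\max(\log,0)$. This holds for balanced truncation and also for the best of all stable models, passive or not. The leading term is independent of the mesh for $\varepsilon\ge h^3$. At $\varepsilon=h^3$, it is half the spectral interval estimate. Our assumptions are stronger than those needed for (1), but they admit the coil-tube device of [12] with a polyhedral tube.

The constant $3$ comes from the skin effect. Its leading term is the classical Leontovich impedance, justified for smooth conductors in [8, 3]. We need it for polyhedra, for the discrete model, and at complex frequencies close to the poles. The leading term of (2) is a phase space volume of the kind found by Widom [22] for Hankel matrices generated by a regular density. Our spectral measure is atomic and depends on $h$. We control it on short intervals through its Stieltjes transform near the spectrum, in the spirit of [19].

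## 2 Model Problem

The MQS system of [12] reads
$$\sigma\,\partial_t\mathbf A+\nabla\times(\nu\nabla\times\mathbf A)=\chi\iota\ \text{ in }\Omega,\qquad \frac{d}{dt}\int_\Omega\chi^T\mathbf A\,d\xi+R\iota=u, \tag{3}$$
with vanishing tangential trace of $\mathbf A$ on $\partial\Omega$. The input is the voltage $u$, and the output is the current $\iota$. Both take values in $\mathbb R^m$, and $R$ is symmetric and positive definite. The conductivity $\sigma$ equals $\sigma_1>0$ in the conductor $\Omega_1$, where $\overline\Omega_1\subset\Omega\subset\mathbb R^3$, and vanishes in $\Omega_2=\Omega\setminus\overline\Omega_1$. We write $\Gamma=\partial\Omega_1$ and let $n$ be the unit normal on $\Gamma$ pointing into $\Omega_1$.

**(A1)** The sets $\Omega,\Omega_1,\Omega_2$ are bounded Lipschitz polyhedra. The reluctivity $\nu$ is measurable, bounded, uniformly positive, and equal to a constant $\nu_2$ in $\Omega_2$. The columns of $\chi\in L^2(\Omega)^{3\times m}$ are linearly independent, divergence-free and compactly supported in $\Omega_2$.

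The topology of the conductor is arbitrary.

### 2.1 FEM Discretization

Let $V=H_0(\operatorname{curl},\Omega)$, and let $V_h\subset V$ be the lowest-order Nédélec space on a tetrahedral mesh of size $h$.

**(A2)** The meshes are shape-regular and quasi-uniform, they resolve $\Gamma$, and $h\le h_0$ for a sufficiently small $h_0<1$.

Assumptions (A1) and (A2) hold throughout. The number $h_0$ and the positive constants $c,C$ depend only on the data in (3) and on the mesh regularity constants.

We complexify all spaces, keep the $L^2$ pairing $(\cdot,\cdot)$ bilinear, and write $\|\cdot\|_U$ for the $L^2$ norm on $U$. Put
$$a(v,w)=(\nu\nabla\times v,\nabla\times w)_\Omega,\qquad a_s(v,w)=s\sigma_1(v,w)_{\Omega_1}+a(v,w),\qquad \mathcal Xv=\int_\Omega\chi^Tv\,d\xi .$$
Since $\chi$ is a curl, $|\mathcal Xv|\le C\|\nabla\times v\|_\Omega$ on $V$. For $s\in\mathbb C\setminus(-\infty,0]$, we define
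$$k=|s|^{1/2},\qquad \eta=\cos(\tfrac12\arg s),\qquad \|v\|_s^2=|s|\sigma_1\|v\|_{\Omega_1}^2+a(v,\bar v).$$
Taking the real part of $e^{-\mathrm i\arg s/2}a_s(v,\bar v)$ gives
$$|a_s(v,\bar v)|\ge\eta\|v\|_s^2. \tag{4}$$

Let $V^0\subset V$ and $V_h^0\subset V_h$ consist of the fields vanishing in $\Omega_1$. The kernel of $\|\cdot\|_s$ in $V_h$ consists of the curl-free fields in $V_h^0$. These are the components removed by the regularization in [12], and we solve all equations modulo this kernel. The transfer function of the regularized model is then given by $H_h(s)u=\iota$, where $\mathbf A\in V_h$ and
$$a_s(\mathbf A,v)=\iota^T\mathcal Xv\quad(v\in V_h),\qquad s\mathcal X\mathbf A+R\iota=u. \tag{5}$$

## 3 Properties of the FEM Model

In this section, we expand $H_h$ at high frequencies and deduce how its poles and residues are distributed.

### 3.1 The Perfect Conductor Limit

For $\iota\in\mathbb R^m$, let $\mathbf A^\iota\in V^0$ and $\mathbf A_h^\iota\in V_h^0$ solve $a(\,\cdot\,,v)=\iota^T\mathcal Xv$ for all $v$ in $V^0$ and $V_h^0$, respectively. We choose each solution $L^2$-orthogonal to the curl-free fields of its space. Define the inductance matrices and the residuals by
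$$L\iota=\mathcal X\mathbf A^\iota,\quad L_h\iota=\mathcal X\mathbf A_h^\iota,\quad g^\iota(v)=\iota^T\mathcal Xv-a(\mathbf A^\iota,v),\quad g_h^\iota(v)=\iota^T\mathcal Xv-a(\mathbf A_h^\iota,v),$$
where $v\in V$. Both matrices are symmetric, and $L>0$ because the columns of $\chi$ are independent. The surface current on $\Gamma$ is
$$J^\iota=\nu_2\,n\times(\nabla\times\mathbf A^\iota)|_{\Omega_2}.$$
In estimates, we take $|\iota|=1$ and omit the superscript.

**Lemma 1.** *There is $\delta\in(0,\frac12)$ such that $J\in H^\delta$ on every face of $\Gamma$. Moreover, $\|L_h-L\|\le Ch$, and for $|s|\ge1$ and $v\in V$,*
$$|g(v)|\le Ck^{-1/2}\|v\|_s,\qquad |g_h(v)-g(v)|\le Ch^{1/2}\|v\|_s. \tag{6}$$

*Proof.* On a Lipschitz polyhedron, the $L^2$ fields with curl and divergence in $L^2$ and with vanishing tangential or normal trace embed into $H^{1/2+\delta}$ for some $\delta>0$ [1, Proposition 3.7]. This applies in $\Omega_2$ to the divergence-free field $\mathbf A^\iota$. It also applies to $\nabla\times\mathbf A^\iota$, whose curl is $\chi\iota/\nu_2$. The trace theorem gives the claim on $J$.

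If a field and its curl lie in $H^{1/2+\delta}$, the edge interpolant converges in $H(\operatorname{curl})$ with order $\frac12+\delta$ [14, Theorem 5.41]. Céa's lemma therefore gives $\|\nabla\times(\mathbf A^\iota-\mathbf A_h^\iota)\|_\Omega\le Ch^{1/2}$. This proves the second estimate in (6) and, by Galerkin orthogonality, the estimate for $L_h$.

For the first estimate, we use an $L^2$-stable regular decomposition, cf. [17]. By a partition of unity and pullback under local bi-Lipschitz reflections, extend $v|_{\Omega_1}$ to $\mathbb R^3$ boundedly in both $L^2$ and $H(\operatorname{curl})$. Take the Helmholtz decomposition in $\mathbb R^3$, and normalize the scalar potential to have mean zero on a ball containing $\Omega$. Multiply the solenoidal part and the potential by a cutoff in $C_0^\infty(\Omega)$ that equals one near $\overline\Omega_1$. We obtain $\hat v\in H_0^1(\Omega)^3$ and $p\in H_0^1(\Omega)$ with
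$$v-\hat v-\nabla p\in V^0,\qquad \|\hat v\|_\Omega+\|p\|_{H^1}\le C\|v\|_{\Omega_1},\qquad \|\hat v\|_{H^1}\le C\|v\|_s .$$
The trace inequality $\|f\|_\Gamma^2\le C\|f\|_\Omega\|f\|_{H^1}$ yields
$$\|\hat v\|_\Gamma\le Ck^{-1/2}\|v\|_s,\qquad \|p\|_\Gamma\le Ck^{-1}\|v\|_s. \tag{7}$$
The functional $g$ vanishes on $V^0$ and on $\nabla H_0^1(\Omega)$. Green's formula in $\Omega_2$ gives
$$g(w)=(J,w)_\Gamma\qquad\text{for } w\in H_0^1(\Omega)^3. \tag{8}$$
Thus $g(v)=(J,\hat v)_\Gamma$, and (7) completes the proof. ∎

We choose $h_0$ so that $\frac12L\le L_h\le L$. Define the real symmetric matrix $S$ by $\iota^TS\iota=\|J^\iota\|_\Gamma^2$. Our lower bounds require one more assumption.

**(A3)** The reluctivity equals a constant $\nu_1$ in $\Omega_1$, and $S>0$.

The condition $S>0$ holds for ordinary coils. Suppose that $\Omega\setminus\operatorname{supp}\chi$ is connected, and that for each winding it contains a loop enclosing a nonzero net current of that winding and of no other. If $J^\iota=0$, then $g^\iota=0$. Hence $\nabla\times\mathbf A^\iota$ has curl $\chi\iota/\nu_2$ throughout $\Omega$ and is harmonic outside $\operatorname{supp}\chi$. It vanishes in $\Omega_1$, so it vanishes everywhere outside $\operatorname{supp}\chi$. Ampère's law then gives $\iota=0$.

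### 3.2 Skin Effect

Let $w_h^\iota\in V_h$ solve $a_s(w_h^\iota,v)=g_h^\iota(v)$ for all $v\in V_h$. Define the complex symmetric matrix $F_h(s)$ by $\iota^TF_h(s)\iota'=g_h^\iota(w_h^{\iota'})$. The first equation in (5) is solved by $\mathbf A_h^\iota+w_h^\iota$. Since $g_h^\iota$ vanishes on $V_h^0$, we have $a(w_h^\iota,\mathbf A_h^{\iota'})=0$. It follows that
$$H_h(s)=\bigl(R+sL_h+sF_h(s)\bigr)^{-1}. \tag{9}$$

The next theorem describes $F_h$ as long as the skin depth is not below the order of the mesh size. Put $\beta=\delta/8$ and $\vartheta=|s|^{-\beta}+(h^2|s|)^\beta$.

**Theorem 1.** *For real $s\in[1,h^{-2}]$, we have $0\le F_h(s)\le Cs^{-1/2}I$. If $\nu$ equals a constant $\nu_1$ in $\Omega_1$, then for all $s\notin(-\infty,0]$ with $1\le|s|\le h^{-2}$,*
$$\bigl\|F_h(s)-(s\sigma_1\nu_1)^{-1/2}S\bigr\|\le C\eta^{-3/2}|s|^{-1/2}\vartheta. \tag{10}$$

*Proof.* Since $hk\le1$, Lemma 1 gives
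$$|g_h(v)|\le Ck^{-1/2}\|v\|_s\qquad(v\in V). \tag{11}$$
For real $s$, we have $\iota^TF_h\iota=g_h(w_h)=\|w_h\|_s^2$, so the first claim follows. To prove (10), we approximate $w_h$ by a boundary layer.

*Construction.* Fix a triangulation of $\Gamma$ independent of $h$, and set $d=d_0k^{-1/4}$ with a small fixed $d_0$. On each triangle, set $J$ to zero within distance $3d$ of the boundary and mollify with radius $d$. Extension by zero is bounded in $H^\delta$, and by Hardy's inequality the removed part has $L^2$ norm at most $Cd^\delta$. We obtain a smooth tangential field $J_d$, vanishing within distance $d$ of all edges, such that
$$\|J-J_d\|_\Gamma\le Cd^\delta,\qquad \|J_d\|_{H^i}\le Cd^{-i}\quad(i=0,1,2).$$

Near a triangle, use coordinates $y+zn$ with $y$ in the triangle. For a small fixed $c_1$, the prism given by $y\in\operatorname{supp}J_d$ and $|z|<c_1d$ lies in $\Omega_1$ for $z>0$ and in $\Omega_2$ for $z<0$. Take $\zeta\in C_0^\infty(-c_1,c_1)$ equal to one near zero. Let $\kappa=(s\sigma_1/\nu_1)^{1/2}$, so that $\operatorname{Re}\kappa=\eta|\kappa|$. On each prism, set
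$$w=\phi(z)J_d(y),\qquad \phi(z)=\frac{\zeta(z/d)}{\nu_1\kappa}\,e^{-\kappa\max(z,0)},$$
and sum over the triangles. Then $w\in H_0^1(\Omega)^3$ is continuous. As $d^{-1}\le Ck$, integration in $z$ gives
$$\|w\|_{H^i(\Omega_1)}\le Ck^{i-1}(\eta k)^{-1/2}\quad(i=0,1,2),\qquad \|w\|_{H^i(\Omega_2)}\le Ck^{i-3/2}\quad(i=1,2).$$

Let $\Pi_h$ be the edge interpolant. By the Bramble–Hilbert lemma, on each tetrahedron the $L^2$ norm of $w-\Pi_hw$ is at most $C(h|w|_{H^1}+h^2|w|_{H^2})$, and that of its curl is at most $Ch|w|_{H^2}$. Therefore,
$$\|w\|_s\le C(\eta k)^{-1/2},\qquad \|w-\Pi_hw\|_s\le Chk\,(\eta k)^{-1/2}. \tag{12}$$

*Residual.* In $\Omega_1$, put $Q=\nu_1\phi'\,n\times J_d$. With the planar operators $\operatorname{rot}$ and $\operatorname{div}$, we have
$$\nu_1\nabla\times w=Q+\nu_1\phi\,(\operatorname{rot}J_d)\,n,\qquad \nabla\times Q=-\nu_1\phi''J_d+\nu_1\phi'(\operatorname{div}J_d)\,n,$$
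and $n\times Q=J_d$ on $\Gamma$. Consider
$$g_d(v)=(Q,\nabla\times v)_{\Omega_1}-(\nabla\times Q,v)_{\Omega_1}.$$
This functional vanishes on $V^0$ and equals $(J_d,v)_\Gamma$ for $v\in H^1$. By density, $g_d(\nabla p)=-(\operatorname{div}J_d,p)_\Gamma$ for $p\in H^1_0(\Omega)$. Thus (7) and (8) imply
$$|g(v)-g_d(v)|\le C\bigl(d^\delta k^{-1/2}+d^{-1}k^{-1}\bigr)\|v\|_s .$$
Furthermore,
$$\begin{aligned}a_s(w,v)-g_d(v)={}&\bigl((s\sigma_1\phi-\nu_1\phi'')J_d+\nu_1\phi'(\operatorname{div}J_d)n,\;v\bigr)_{\Omega_1}\\&+\nu_1\bigl(\phi(\operatorname{rot}J_d)n,\nabla\times v\bigr)_{\Omega_1}+\nu_2(\nabla\times w,\nabla\times v)_{\Omega_2}.\end{aligned}$$
We have $|\phi|\le C/k$ everywhere and $|\phi'|\le C/(kd)$ for $z<0$. For $z>0$, we have $|\phi'|\le C$ and, because $s\sigma_1=\nu_1\kappa^2$, also $|s\sigma_1\phi-\nu_1\phi''|\le C/d$. Since $\|v\|_{\Omega_1}\le Ck^{-1}\|v\|_s$, all three terms are bounded by $Cd^{-1}k^{-1}\|v\|_s$.

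Combining these estimates with (6) and (12), we find
$$|g_h(v)-a_s(\Pi_hw,v)|\le C(\eta k)^{-1/2}\vartheta\,\|v\|_s\qquad(v\in V_h).$$

*Conclusion.* By (4) and (12), $\|w_h-w\|_s\le C\eta^{-3/2}k^{-1/2}\vartheta$. Write
$$\iota^TF_h\iota=g(w)+(g_h-g)(w)+g_h(w_h-w).$$
By (8), the first term equals $(s\sigma_1\nu_1)^{-1/2}(\|J\|_\Gamma^2+O(d^\delta))$. By (6), (11) and (12), the other two are $O(\eta^{-3/2}k^{-1}\vartheta)$. Polarization in $\iota$ gives (10). ∎

### 3.3 Distribution of Poles and Residues

We first bound the residues from above.

**Theorem 2.** *There is a matrix measure $\rho=\sum_jb_jb_j^T\delta_{t_j}$, with finitely many $b_j\in\mathbb R^m$ and $c\le t_j\le Ch^{-2}$, such that*
$$H_h(s)=\int\frac{t}{s+t}\,d\rho(t),\qquad \int d\rho=R^{-1},\qquad \int t\,d\rho=L_h^{-1}, \tag{13}$$
*and*
$$\operatorname{tr}\rho\bigl([t,\infty)\bigr)\le Ct^{-3/2}\qquad(t>0). \tag{14}$$

*Proof.* Eliminating $\iota$ from (5) leads to the pencil $se+a$, where
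$$e(v,w)=\sigma_1(v,w)_{\Omega_1}+(\mathcal Xv)^TR^{-1}\mathcal Xw .$$
The form $e+a$ is positive definite on the regularized space. Hence $e$ and $a$ can be diagonalized simultaneously in a real basis, as in [12]. Basis vectors in the kernel of either form are annihilated by $\mathcal X$. Normalize the others by $e(v_j,v_j)=1$, and put $t_j=a(v_j,v_j)>0$ and $b_j=R^{-1}\mathcal Xv_j$. Then
$$H_h(s)=R^{-1}-\sum_j\frac{s}{s+t_j}\,b_jb_j^T .$$
For fixed $h$, we have $|g_h(v)|\le C_h\|v\|_{\Omega_1}$ on $V_h$, so $F_h(s)\to0$ as $s\to+\infty$. By (9), $sH_h(s)\to L_h^{-1}$. This proves (13).

To locate $t_j$, we use $a(v_j,\cdot)=t_je(v_j,\cdot)$. The discrete Poincaré–Friedrichs inequality [9, 4] provides $v\in V_h$ with $\nabla\times v=\nabla\times v_j$ and $\|v\|_\Omega\le C\|\nabla\times v_j\|_\Omega$. Then $1=e(v_j,v)\le C\|v\|_\Omega\le Ct_j^{1/2}$.

For the upper bound, let $v'\in V_h$ have the degrees of freedom of $v_j$ on the edges in $\overline\Omega_1$, and zero on all others. Scaling and the inverse inequality give $\|v'\|_\Omega\le C$ and $a(v',v')\le Ch^{-2}$. Put $v=v'+\mathbf A_h^\iota$ with $\iota=L_h^{-1}\mathcal X(v_j-v')$, so that $|\iota|\le C$. Then $v=v_j$ in $\Omega_1$ and $\mathcal Xv=\mathcal Xv_j$. Consequently $t_j=a(v_j,v)$, and the Cauchy–Schwarz inequality gives $t_j\le a(v,v)\le Ch^{-2}$.

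Finally, (9) and (13) give, with $D=F_h(s)+R/s$,
$$W(s):=\int\frac{t^2}{s+t}\,d\rho(t)=L_h^{-1}-sH_h(s)=L_h^{-1}D(L_h+D)^{-1}. \tag{15}$$
By Theorem 1,
$$\|W(t)\|\le Ct^{-1/2}\qquad(1\le t\le h^{-2}). \tag{16}$$
Since $\rho([t,\infty))\le2W(t)/t$, this proves (14) for $1\le t\le h^{-2}$. The bounds on the total mass and on the support extend it to all $t>0$. ∎

The complex estimate (10) gives a converse on short intervals.

**Lemma 2.** *Assume (A3). There are constants $\gamma,\Delta_0>0$, independent of $h$, with the following property. Let $0<\Delta\le\Delta_0$ and $\Delta^{-6/\beta}\le t\le\Delta^{6/\beta}h^{-2}$, and put $I_t=[t-\Delta t,t+\Delta t]$. If $\psi:I_t\to\mathbb C^m$ satisfies $|\psi-\psi(t)|\le\gamma|\psi(t)|$ on $I_t$, then*
$$\int_{I_t}\psi^*\,d\rho\;\psi\ge c\,\Delta^3t^{-3/2}|\psi(t)|^2 .$$

*Proof.* Take $s=-t(1+\mathrm i\Delta^3)$. Then $\eta\ge c\Delta^3$ and $|s|^{-1/2}\le\vartheta\le C\Delta^6$. For small $\Delta_0$, (10) and (15) give
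$$W(s)=(s\sigma_1\nu_1)^{-1/2}\bigl(L_h^{-1}SL_h^{-1}+O(\Delta^{3/2})\bigr).$$
Moreover, $\operatorname{Im}s^{-1/2}\ge ct^{-1/2}$. Therefore, the matrix measure
$$d\hat\rho(t')=\frac{\Delta^3t^{3/2}\,t'^2}{(t'-t)^2+\Delta^6t^2}\,d\rho(t')$$
has total mass $t^{1/2}\operatorname{Im}W(s)$, which lies between $cI$ and $CI$.

Outside $I_t$, we have $t(t+t')\le3\Delta^{-2}(t'-t)^2$. By (16), the mass of $\hat\rho$ there is at most $3\Delta t^{1/2}W(t)\le C\Delta I$. After decreasing $\Delta_0$, we thus have $cI\le\hat\rho(I_t)\le CI$. For small $\gamma$, the triangle inequality in $L^2(\hat\rho)$ gives $\int_{I_t}\psi^*d\hat\rho\,\psi\ge c|\psi(t)|^2$. It remains to note that $\hat\rho\le4\Delta^{-3}t^{3/2}\rho$ on $I_t$. ∎

## 4 Balanced Truncation Model Reduction

Let $\Theta=\operatorname{diag}(t_j)$, and let $B$ have the rows $\sqrt{t_j}\,b_j^T$. By (13), $H_h(s)=B^T(sI+\Theta)^{-1}B$. The nonzero Hankel singular values are therefore the nonzero eigenvalues of the solution $G$ of
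$$\Theta G+G\Theta=BB^T. \tag{17}$$
We continue the sequence $\lambda_j$ by zeros and put $\lambda_0=\infty$.

Call an order $\ell$ *admissible* if $\lambda_\ell>\lambda_{\ell+1}$. For such orders, the method of [12] with exact Gramians gives a stable, passive model satisfying (1). By (17), $B^T$ is injective on each eigenspace of $G$ with positive eigenvalue. These eigenvalues thus have multiplicity at most $m$, and requiring admissibility costs at most $m-1$ states.

Let $\ell_{\rm bt}(\varepsilon,h)$ be the least admissible order for which the bound (1) is at most $\varepsilon$. Let $\ell_{\rm opt}(\varepsilon,h)$ be the least McMillan degree of a stable, proper rational matrix $\hat H$ with $\|H_h-\hat H\|_{\mathcal H_\infty}\le\varepsilon$. Any such matrix of degree at most $\ell$ has error at least $\lambda_{\ell+1}$ [6]. Hence
$$\#\{j\ge1:\lambda_j>\varepsilon\}\le\ell_{\rm opt}(\varepsilon,h)\le\ell_{\rm bt}(\varepsilon,h). \tag{18}$$
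We write $q=\log\varepsilon^{-1}$, $T=\log h^{-2}$ and
$$\Phi_h(q)=\frac1{\pi^2}\int_0^{\min(T,\,2q/3)}\Bigl(q-\frac32x\Bigr)dx=\frac1{3\pi^2}\Bigl(\log^2\frac1\varepsilon-\log_+^2\frac{h^3}\varepsilon\Bigr).$$

Both ends of (18) will be estimated with points whose density decreases linearly on a logarithmic scale. Such distributions are familiar from rational approximation [5, 21]. We use the kernel $\mathcal K(x)=2\log\coth(|x|/2)$, which satisfies
$$\Bigl(\frac{e^x-e^y}{e^x+e^y}\Bigr)^2=e^{-\mathcal K(x-y)},\qquad \int_{\mathbb R}\mathcal K=8\sum_{i\ge0}\frac1{(2i+1)^2}=\pi^2 .$$

**Lemma 3.** *Let $P\ge3$, $-P\le x_-<x_+\le2P/3$ and $\mu(x)=\pi^{-2}(P-\frac32x)$. Put $N=1+\lfloor\int_{x_-}^{x_+}\mu\rfloor$, and define $x_1,\dots,x_N\in[x_-,x_+]$ by $\int_{x_-}^{x_j}\mu=j-1$. There is an absolute constant $c_0>0$ such that*
$$\sum_{i\ne j}\mathcal K(x_j-x_i)\le P-\tfrac32x_j+c_0\qquad(1\le j\le N), \tag{19}$$
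$$\sum_i\mathcal K(x-x_i)\ge P-\tfrac32x-c_0\log P\qquad(x_-+\log P\le x\le x_+-\log P). \tag{20}$$

*Proof.* Put $U(x)=\int_{x_-}^{x_+}\mathcal K(x-y)\mu(y)\,dy$. The points divide $[x_-,x_+]$ into cells of $\mu$-mass one, possibly followed by a cell of smaller mass.

For $i\ne j$, monotonicity bounds $\mathcal K(x_j-x_i)$ by the contribution to $U(x_j)$ of the cell adjacent to $x_i$ on the side of $x_j$. These cells are distinct, so the sum in (19) is at most $U(x_j)$. Now use $\mu(y)\le\mu(x_j)+|y-x_j|$.

For (20), we may assume that $x$ is none of the points. Each cell not containing $x$ contributes at most $\mathcal K(x-x_i)$ to $U(x)$, where $x_i$ is its endpoint nearest to $x$. These endpoints are distinct. The cell containing $x$ contributes at most
$$\mathcal K(1/P)+CP\int_0^{1/P}\mathcal K\le C\log P .$$
Finally, $\int_{\mathbb R}\mathcal K(x-y)\mu(y)\,dy=P-\frac32x$. This integral differs from $U(x)$ by at most $C\int_{\log P}^\infty e^{-r}(P+r)\,dr\le C$. ∎

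We can now replace (1) by a priori bounds.

**Theorem 3.** *Assume (A1) and (A2). For all $\ell\ge1$,*
$$2\sum_{j>\ell}\lambda_j\le C\sqrt\ell\,\exp\bigl(-\pi\sqrt{3\ell/m}\bigr). \tag{21}$$
*Furthermore, $\ell_{\rm bt}(\varepsilon,h)\le m\Phi_h(q)+Cq\log q$ for all $0<\varepsilon\le e^{-2}$.*

*Proof.* We start from the standard ADI argument [18]. For $\tau_1,\dots,\tau_N>0$, put
$$\mathcal B(t)=\prod_{i=1}^N\frac{t-\tau_i}{t+\tau_i}.$$
For a single factor, (17) gives
$$G-\mathcal B(\Theta)G\mathcal B(\Theta)=2\tau_1(\Theta+\tau_1I)^{-1}BB^T(\Theta+\tau_1I)^{-1}.$$
By iteration, $G_N=G-\mathcal B(\Theta)G\mathcal B(\Theta)$ has rank at most $mN$ and satisfies $0\le G_N\le G$. Thus $\sum_{j\le mN}\lambda_j\ge\operatorname{tr}G_N$. Since $G_{jj}=|b_j|^2/2$, we obtain
$$2\sum_{j>mN}\lambda_j\le2\operatorname{tr}(G-G_N)=\int\mathcal B^2\,d\operatorname{tr}\rho. \tag{22}$$

Ganelius' lemma states that for $0<r<1$ and $N\ge1$ there are $a_1,\dots,a_N>0$ with
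$$\max_{0\le x\le1}x^r\prod_{i=1}^N\Bigl|\frac{x-a_i}{x+a_i}\Bigr|\le C_re^{-\pi\sqrt{rN}};$$
see [5], [10, Lemma 1] and [20, Theorem 4.2]. Take $r=3/4$, $x=c/t$ and $\tau_i=c/a_i$, with $c$ from Theorem 2. On the support of $\rho$, we get
$$\mathcal B(t)^2\le\min\bigl(1,\;Ct^{3/2}e^{-\pi\sqrt{3N}}\bigr).$$
By (14), the interval $[e^i,e^{i+1})$ contributes at most $C\min(e^{-3i/2},e^{-\pi\sqrt{3N}})$ to (22). The sum over $i\ge\lfloor\log c\rfloor$ is at most $C\sqrt Ne^{-\pi\sqrt{3N}}$. Taking $N=\lfloor\ell/m\rfloor$ proves (21) for $\ell\ge m$. For $\ell<m$, use $2\operatorname{tr}G=\operatorname{tr}R^{-1}$.

For the second claim, it suffices by monotonicity to consider large $q$. By Theorem 2, there is a constant $C_1>0$ such that $\rho$ has no mass below $e^{-C_1}$ and
$$\operatorname{tr}\rho\bigl((e^{x_*},\infty)\bigr)\le\varepsilon/2,\qquad x_*=\min(T,2q/3)+C_1 .$$
Choose
$$P=q+(c_0+2)\log q,\qquad x_-=-C_1-\log P,\qquad x_+=x_*+\log P. \tag{23}$$
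For large $q$, Lemma 3 applies and gives $N\le\Phi_h(q)+Cq\log q$ points. Put $\tau_i=e^{x_i}$. By (20),
$$\mathcal B(e^x)^2\le P^{c_0}e^{-P}e^{3x/2}\le Cq^{-2}\varepsilon\,e^{3x/2}\qquad(-C_1\le x\le x_*).$$
This range is covered by $O(q)$ unit intervals. By (14), each contributes at most $Cq^{-2}\varepsilon$ to (22). The whole integral is thus at most $\varepsilon$ for large $q$. Hence $\ell_{\rm bt}\le mN+m-1$. ∎

If one uses only the identity $\int t\,d\rho=L_h^{-1}$, the same argument with $r=1/2$ gives the exponent $\pi\sqrt{2\ell/m}$. The gain from $2$ to $3$ is due to Theorem 1. Our main result shows that nothing more can be gained in the leading term, for any device satisfying the assumptions.

**Theorem 4.** *Assume (A1)–(A3). For all $0<\varepsilon\le e^{-2}$, with $q=\log\varepsilon^{-1}$,*
$$m\Phi_h(q)-Cq\log q\le\#\{j\ge1:\lambda_j>\varepsilon\}\le\ell_{\rm opt}(\varepsilon,h)\le\ell_{\rm bt}(\varepsilon,h)\le m\Phi_h(q)+Cq\log q,$$
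*where $C$ is independent of $h$ and $\varepsilon$.*

*Proof.* By (18) and Theorem 3, only the first inequality remains. We may assume that $q$ is large. Put
$$\Delta=q^{-3},\qquad P=q-14\log q,\qquad x_-=1+\frac{18}\beta\log q,\qquad x_+=\min(T,2P/3)-x_- .$$
If $x_+\le x_-$, then $\Phi_h(q)\le Cq\log q$, and there is nothing to prove. Otherwise, Lemma 3 gives $N$ points with $\Phi_h(q)-Cq\log q\le N\le Cq^2$. Let $\tau_i=e^{x_i}$.

By (13), the Hankel operator $\mathcal H$ of the system on $L^2(0,\infty;\mathbb C^m)$ has the quadratic form
$$\langle\mathcal Hf,f\rangle=\int\psi^*\,d\rho\;\psi,\qquad \psi(t)=\sqrt t\int_0^\infty e^{-t\theta}f(\theta)\,d\theta .$$
It is positive semidefinite, and its eigenvalues are the $\lambda_j$. Consider the $mN$-dimensional space of functions
$$f(\theta)=\sum_{i=1}^N\alpha_i\sqrt{\tau_i}\,e^{-\tau_i\theta},\qquad\alpha_i\in\mathbb C^m .$$
By the min-max principle, it suffices to show that $\langle\mathcal Hf,f\rangle>\varepsilon$ for every such $f$ of norm one.

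*First, $\psi$ is large at one of the points.* Let $\mathcal C_{ij}=\sqrt{\tau_i\tau_j}/(\tau_i+\tau_j)$. This Gram matrix is positive definite, and $\psi(\tau_i)=\sum_j\mathcal C_{ij}\alpha_j$. Therefore,
$$1=\sum_{i,j}(\mathcal C^{-1})_{ij}\,\psi(\tau_i)^*\psi(\tau_j)\le N^2\max_j\,(\mathcal C^{-1})_{jj}|\psi(\tau_j)|^2 .$$
Cauchy's determinant formula and (19) give
$$(\mathcal C^{-1})_{jj}=2\exp\sum_{i\ne j}\mathcal K(x_j-x_i)\le Ce^{P-3x_j/2}.$$
Fix a maximizing index $j$. Put $\Psi(x)=\psi(e^x)$, $\mathcal I=[x_j-\frac12,x_j+\frac12]$ and $M=\max_{\mathcal I}|\Psi|$. Then
$$M^2\ge cq^{-4}e^{-P+3x_j/2}. \tag{24}$$

*Next, $\psi$ stays large on a short interval.* The function $\Psi$ is analytic for $|\operatorname{Im}x|<\pi/2$, where the Cauchy–Schwarz inequality gives $|\Psi(x)|^2\le1/(2\cos\operatorname{Im}x)$. In particular, $M<1$, and the Taylor coefficients of $\Psi$ at $x_j$ have norm at most one.

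Let $p_r$ be the Taylor polynomial of degree $r=\lceil\log_2M^{-1}\rceil$. By (24), $r\le Cq$. On $\mathcal I$, we have
$$|\Psi-p_r|\le M,\qquad|\Psi'-p_r'|\le2(r+2)M .$$
Markov's inequality gives $\max_{\mathcal I}|p_r'|\le2r^2\max_{\mathcal I}|p_r|$. Hence $|\Psi'|\le Cq^2M$ on $\mathcal I$.

Choose an interval $[x-2\Delta,x+2\Delta]\subset\mathcal I$ containing a point where $|\Psi|=M$. On it, $\Psi$ varies by at most $CM/q$. For large $q$, it follows that $|\Psi(x)|\ge M/2$ and that $\psi$ satisfies the hypothesis of Lemma 2 at $t=e^x$. The choice of $x_\pm$ ensures that $\Delta^{-6/\beta}\le t\le\Delta^{6/\beta}h^{-2}$. Lemma 2 and (24) now give
$$\langle\mathcal Hf,f\rangle\ge cq^{-9}e^{-3x_j/2}M^2\ge cq^{-13}e^{-P}=cq\,\varepsilon>\varepsilon .$$
This completes the proof. ∎

Theorem 4 is formula (2). Its remainder is of lower order whenever $\varepsilon\to0$ and $\log\log\varepsilon^{-1}=o(\log h^{-1})$.

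Since the constants are uniform in $h$, the result passes to the field problem (3). Its transfer function $H$ is defined by (5) with $V$ in place of $V_h$, the field being sought in the Hilbert space obtained from $V$ and the seminorm $\|\cdot\|_s$.

**Corollary 1.** *Assume (A1)–(A3). There are constants $K$ and $\ell_0$, independent of $h$, such that*
$$\lambda_{\ell+1}\ge\ell^{-K}e^{-\pi\sqrt{3\ell/m}}\qquad\text{for }\ \ell_0\le\ell\le3m\pi^{-2}\log^2h .$$
*Furthermore, for all $\ell\ge\ell_0$,*
$$\ell^{-K}e^{-\pi\sqrt{3\ell/m}}\le\inf_{\hat H}\|H-\hat H\|_{\mathcal H_\infty}\le C\sqrt\ell\,e^{-\pi\sqrt{3\ell/m}},$$
*where $\hat H$ ranges over the stable, proper rational matrices of degree at most $\ell$.*

*Proof.* Put $q_0=\pi\sqrt{3\ell/m}\le3\log h^{-1}$ and $q=q_0+K\log\ell$. Then
$$m\Phi_h(q)\ge\ell+\frac{2mK}{3\pi^2}\,q_0\log\ell .$$
For fixed $K$ and large $\ell$, we have $q\log q\le2q_0\log\ell$. Choose first $K$ and then $\ell_0$ large. Theorem 4 shows that more than $\ell$ Hankel singular values exceed $e^{-q}$, which is the first claim.

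By (4), Céa's lemma and the density of smooth fields in $V$, the matrices $R+sL_h+sF_h(s)$ converge as $h\to0$ to the impedance matrix of the field problem, for each $s\neq0$ with $\operatorname{Re}s\ge0$. On this half-plane, Theorem 2 gives $\|H_h(s)\|\le C/(1+|s|)$ and $\|H_h'(s)\|\le C$. Hence the limit matrix is invertible, and $H_h\to H$ uniformly. Letting $h\to0$ in the first claim and in (1) and (21) proves the second claim. ∎

## 5 Computational Aspects

The proof of Theorem 3 also supplies shifts for the low-rank ADI iteration used in [12]. In the coordinates of (17), $G_N$ is the ADI iterate with the shifts $-\tau_1,\dots,-\tau_N$. Its eigenvalues $\tilde\lambda_j$ satisfy $0\le\tilde\lambda_j\le\lambda_j$. For small $\varepsilon$ and the choice (23), at most $\Phi_h(q)+Cq\log q$ steps give
$$2\sum_j(\lambda_j-\tilde\lambda_j)=\operatorname{tr}R^{-1}-2\sum_j\tilde\lambda_j\le\varepsilon .$$
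The number of shifted linear systems is thus bounded independently of $h$.

Under (A3), this step count is optimal up to the remainder. Indeed, an iterate with $N$ steps has rank at most $mN$ for any shifts. The last inequality then forces $\lambda_{mN+1}\le\varepsilon$, and Theorem 4 gives $N\ge\Phi_h(q)-Cq\log q$.

We have not estimated the constants numerically, and they depend on the device. The defect $\operatorname{tr}R^{-1}-2\sum_j\tilde\lambda_j$, however, is available during the iteration and can serve as a stopping criterion.
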